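# Screening-Off and Mendelian Inheritance: Two No-Go Theorems and a Robust Exception

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Can the genotypes of a set of relatives screen-off two individuals by accident, that is, without *d*-separating them in the pedigree? I consider one locus, with Hardy–Weinberg founders and parent-independent mutation. Suppose that there are at least three alleles, that no member of the set descends from another, and that either the mutation rate is positive or one of the two individuals has no repeated ancestor. Then there are no accidents, whatever the pedigree and the allele frequencies. The first and last assumptions are both needed. In particular, without mutation there is an inbred pedigree in which an incomplete set of common ancestors screens-off for every number of alleles and every choice of their frequencies. For unrelated, non-inbred causes and no mutation, I give an exact criterion for screening-off between genes sampled from the two individuals. It is the same at every locus except the one with two equally frequent alleles.

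- 1 *Introduction*
- 2 *Pedigrees, Loci, and Incompleteness*
- 3 *Two No-Go Theorems and Their Limitations*
- 4 *An Exact Criterion for Unrelated Causes*
- 5 *Examples Concerning Composite and Component Causes*
- 6 *Robustness and Faithfulness*

*Appendix*

## 1 Introduction

Ann and Ben are siblings. Once you know the genotypes of both their parents, Ann's genotype tells you nothing further about Ben's. If you know only their mother's, it still tells you something, because it is evidence about their father. Sober and Steel ([2013]) use this example to motivate the question of whether an incomplete cause *must* fail to screen-off. They also use it to illustrate *robust* screening-off, which survives changes in allele frequencies and mutation rates. Their examples of *fragile* screening-off, by contrast, have probabilities chosen for the purpose.

Now let Ann and Ben be connected through a large family, and suppose that you know the genotypes of some of its members. An untyped common ancestor tends to make Ann and Ben alike. A typed relative can have the opposite effect: if her rare allele came from Ann's side of the family, there is less reason to think that it occurs on Ben's. Can these influences cancel exactly? Or does Mendelian inheritance produce screening-off only where the family tree requires it?

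I know of no earlier treatment of this question. Pedigrees are a standard example of Bayesian networks (Lauritzen and Sheehan [2003]), and almost every choice of conditional probabilities for a discrete network is *faithful*: it creates no independences beyond those the graph requires (Meek [1995]). But Mendelian networks lie in a set of measure zero, since every individual obeys the same transmission rule and every meiosis uses a fair coin. Boeken *et al.* ([2024]) extend such typicality results to regular parametric families, on the assumption that the family has a faithful member. They do not identify the exceptions. Becker *et al.* ([2000]) prove faithfulness without exceptions, but for strictly positive binary or Gaussian distributions on undirected trees.

Cancellation is known to be possible in the Gaussian model of breeding values. Henderson's ([1976]) rules, for example, give zero partial covariance between a non-inbred parent and offspring who have two children together. That is a single linear condition, whereas screening-off by genotypes must hold for every possible outcome of the typing.

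Section 3 gives conditions under which such cancellation is impossible, and two pedigrees in which it occurs. Section 4 determines when it occurs for unrelated causes in the absence of mutation. Proofs not given in the text are in the Appendix.

## 2 Pedigrees, Loci, and Incompleteness

A *pedigree* is a finite acyclic directed graph in which each individual has either two distinct parents or none. Those with none are *founders*. A *line* is a directed path, possibly of length zero, so each individual counts among its own ancestors. Two individuals are *related* if they have a common ancestor. An individual has a *repeated ancestor* if some ancestor is joined to it by two different lines. Sex plays no part in the theorems, and sexes can be assigned consistently in all the examples.

A *locus* consists of a finite set of at least two alleles $0,1,\dots$, a strictly positive distribution $\pi$ on them, and a mutation rate $\mu\in[0,1)$. I write $\rho=1-\mu$. Each individual has two genes.

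- A founder's genes are draws from $\pi$.
- Any other individual receives one gene from each parent. With probability $\rho$ it copies one of that parent's two genes, chosen by a fair coin. With probability $\mu$ it is a new draw from $\pi$.

All these choices are independent. A *genotype* is an unordered pair of alleles. When there are two alleles, $p$ denotes $\pi(1)$, and the locus is *balanced* if $p=1/2$.

Fix distinct individuals $X$ and $Y$ and a set $S$ containing neither. Say that $S$ *screens-off* $X$ from $Y$ if their genotypes are independent conditional on each assignment $s$ of genotypes to $S$ that has positive probability.

A path between $X$ and $Y$, with directions ignored, is *open* if each collider on it (a vertex where two arrowheads meet) is an ancestor of a member of $S$, and none of its other vertices is in $S$. If no path is open, $S$ *d-separates* $X$ from $Y$, and this entails screening-off (Pearl [2009], Theorem 1.2.4). Screening-off without *d*-separation I call an *accident*.

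An *omitted ancestor* is an individual with lines to $X$ and to $Y$ that both avoid $S$. The set $S$ is *incomplete* if there is an omitted ancestor, and otherwise *complete*. An incomplete set never *d*-separates. A complete set may also fail to do so, because of colliders.

Let $x$ and $y$ be genes chosen independently and at random from $X$ and $Y$. I use the same symbol for a gene and its allele. If $S$ screens-off $X$ from $Y$, it screens-off $x$ from $y$. To pass in the other direction, give $X$ and $Y$ children $X^*$ and $Y^*$ by two new founders. Then $S$ screens-off $X^*$ from $Y^*$ precisely when it screens-off $x$ from $y$.¹

A real function $\phi$ on the alleles is *centred* if its mean under $\pi$ is zero. For an individual $V$ with genes $v_1,v_2$, put

$$\bar\phi_V=\frac{\phi(v_1)+\phi(v_2)}2,\qquad \hat\phi_V=\frac{\phi(v_1)-\phi(v_2)}2 .$$

Both $\bar\phi_V$ and the product $\hat\phi_V\hat\psi_V$ depend only on the genotype of $V$. The set $S$ screens-off $x$ from $y$ precisely when

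$$\operatorname{Cov}(\phi(x),\psi(y)\mid s)=\operatorname{Cov}(\bar\phi_X,\bar\psi_Y\mid s)=0$$

for all possible $s$ and all centred $\phi,\psi$.

¹ The children's genotypes are obtained from $x$ and $y$ by independent randomizations. Conversely, the covariance displayed above is multiplied by $\rho^2/4$ when $X,Y$ are replaced by $X^*,Y^*$.

## 3 Two No-Go Theorems and Their Limitations

The first result extends the example of the single parent. It places no restriction on how the members of $S$ are related.

**Theorem 1 (incomplete causes)**

Suppose that there are at least three alleles, and that either $\mu>0$ or neither $X$ nor $Y$ has a repeated ancestor. Then no incomplete set screens-off $X$ from $Y$.

The second result covers open paths of every kind. Following Sober and Steel's treatment of component causes, it assumes that no member of $S$ is a cause of another.

**Theorem 2 (no accidents)**

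Suppose that no member of $S$ is an ancestor of another. Suppose also that either $\mu>0$ or at least one of $X$ and $Y$ has no repeated ancestor.

(i) If there are at least three alleles, then, for every $\pi$, $S$ screens-off $X$ from $Y$ if and only if it *d*-separates them.

(ii) If there are two alleles, then, for a given pedigree and a given $\mu$, the same equivalence holds for all but finitely many $p$.

There may be many open paths, and their contributions can have opposite signs. The proof of (i) avoids adding them up. It selects a shortest chain of typed relatives between $X$ and $Y$, and gives allele 0 to all the genes of $S$ except one in each member of the chain. The rest of the pedigree then affects only the probabilities with which neighbouring genes in the chain share an origin. Varying these genes among the non-zero alleles shows that independence must pass from each link to the next, and at the last link it is impossible. The step resembles weak transitivity for dichotomous variables (see Becker *et al.* [2000]), although genotypes are not dichotomous.

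One might expect the assumption about mutation and repeated ancestors to be dispensable, at least for most allele frequencies. It is not.

**Theorem 3a (a robust accident)**

There is a pedigree in which an incomplete set, consisting of two unrelated common ancestors, screens-off two individuals at every locus with $\mu=0$.

Write $U\times V$ for a child of $U$ and $V$. The pedigree is given in Table 1, and $S=\{W,W'\}$. The individual $T$ is an omitted ancestor.

**Table 1.** A pedigree with founders $P,Q,P',Q',O,O'$

| Individual | Parentage |
|---|---|
| $W$ | $P\times Q$ |
| $W'$ | $P'\times Q'$ |
| $T$ | $W\times W'$ |
| $X$ | $(P\times P')\times(T\times O)$ |
| $Y$ | $(Q\times Q')\times(T\times O')$ |

The gene $x$ is a random gene of one of $P,P',T,O$, each with probability $1/4$. Independently, $y$ is a random gene of one of $Q,Q',T,O'$. Given $s$, the five groups $\{P,Q\}$, $\{P',Q'\}$, $\{T\}$, $\{O\}$, and $\{O'\}$ have independent genotypes. So only three covariances matter.

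The genes of $P$ are the gene $w_1$ that it passed to $W$ and an independent draw from $\pi$. The same holds for $Q$ and $w_2$. Given $s$, the two orders of $W$'s alleles are equally probable. Hence

$$\operatorname{Cov}(\bar\phi_P,\bar\psi_Q\mid s)=\tfrac14\operatorname{Cov}(\phi(w_1),\psi(w_2)\mid s)=-\tfrac14\hat\phi_W\hat\psi_W, \tag{1}$$

and likewise for $P',Q',W'$. Meanwhile $T$ receives a random gene from each of $W$ and $W'$, so

$$\operatorname{Cov}(\bar\phi_T,\bar\psi_T\mid s)=\tfrac14\hat\phi_W\hat\psi_W+\tfrac14\hat\phi_{W'}\hat\psi_{W'}. \tag{2}$$

Each of the three covariances has weight $1/16$, and they sum to zero. Thus $S$ screens-off $x$ from $y$, and hence $X^*$ from $Y^*$. □

Typing $W$ leaves two things unknown: which allele came from which parent, and which allele went to the child. Each is a fair coin, whatever the allele frequencies. The first pushes $X$ and $Y$ apart by exactly as much as the second draws them together.

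The assumption of three alleles is needed too, even with mutation and without inbreeding.

**Theorem 3b (a fragile accident)**

There is a pedigree in which nobody has a repeated ancestor and in which, at a two-allele locus with any mutation rate, a certain incomplete set screens-off two individuals if and only if $p=1/2$.

Take founders $G,G',M,H,H',O$, and let $N$ and $N'$ be two children of $H$ and $H'$. Put

$$K=(G\times G')\times M,\qquad X=G\times(M\times N),\qquad Y=G'\times(O\times N'),$$

and let $S=\{K\}$. Then $H$ and $H'$ are omitted ancestors. Given the founders, $K$, $X$, and $Y$ are independent. For centred $\phi$, the conditional means of $\bar\phi_X$ and $\bar\phi_Y$ are

$$\tfrac\rho2\bar\phi_G+\tfrac{\rho^2}4\bar\phi_M+\tfrac{\rho^3}8(\bar\phi_H+\bar\phi_{H'})
\quad\text{and}\quad
\tfrac\rho2\bar\phi_{G'}+\tfrac{\rho^2}4\bar\phi_O+\tfrac{\rho^3}8(\bar\phi_H+\bar\phi_{H'}).$$

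Let $k_2$ be the gene that $K$ receives from $M$, and $k_1$ the other. Given these two genes, $\bar\phi_M$ has mean $\rho\phi(k_2)/2$ and is independent of $G'$. Each of $\bar\phi_G$ and $\bar\phi_{G'}$ has mean $\rho^2\phi(k_1)/4$. Their product has mean zero, since $k_1$ cannot be copied from both $G$ and $G'$. Therefore

$$\operatorname{Cov}(\bar\phi_G,\bar\phi_{G'}\mid s)=-\tfrac{\rho^4}{16}\bar\phi_K^2,\qquad
\operatorname{Cov}(\bar\phi_M,\bar\phi_{G'}\mid s)=-\tfrac{\rho^3}{8}\hat\phi_K^2 .$$

Adding the contribution of $H$ and $H'$ gives

$$\operatorname{Cov}(\phi(x),\phi(y)\mid s)=\frac{\rho^6}{64}\left(E_\pi[\phi^2]-\frac{\phi(k_1)^2+\phi(k_2)^2}{2}\right).$$

With two alleles, a non-zero centred $\phi$ is unique up to scale. The covariance vanishes for all $s$ precisely when $\phi(0)^2=\phi(1)^2$, that is, when $p=1/2$. Passing to $X^*$ and $Y^*$ completes the proof. □

## 4 An Exact Criterion for Unrelated Causes

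Call $S$ an *unrelated set* if no two of its members are related and no member has related parents. Its genes are then independent draws from $\pi$. Both examples above use sets of this kind. For such sets, when $\mu=0$ and the locus is not balanced, the mechanism of Theorem 3a is the only way for an incomplete cause to screen-off.

For an individual $V$, let $\xi(V)$ be the sum of $(\rho/2)^{\text{length}}$ over all lines from $V$ to $X$ that avoid $S$. Define $\eta(V)$ in the same way for $Y$. These are path sums in the manner of Wright ([1922]), and $V$ is an omitted ancestor precisely when $\xi(V)\eta(V)>0$.

For a gene $w$ of a member of $S$, let $a(w)$ be the probability that $x$ descends, without passing through $S$, from the same founder gene as $w$. Define $b(w)$ in the same way for $y$. When $\mu=0$, all four quantities are independent of the locus.

**Theorem 4**

Let $S$ be an unrelated set, and consider a locus with $\mu=0$ other than the balanced two-allele locus. Then $S$ screens-off $x$ from $y$ if and only if the following three conditions hold.

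(a) Every omitted ancestor has two parents in $S$.

(b) For every gene $w$ of a member of $S$, $a(w)b(w)=0$.

(c) For every $W\in S$, with genes $w_1,w_2$,

$$a(w_1)b(w_2)+a(w_2)b(w_1)=\frac14\sum_{T\text{ a child of }W}\xi(T)\eta(T).$$

At the balanced locus with $\mu=0$ these conditions are sufficient but not necessary.

Condition (a) allows the incompleteness to be only one generation deep. Conditions (b) and (c) require each parent of an omitted ancestor to be collaterally related to $X$ on one side of its family and to $Y$ on the other, by the right amount. In Table 1 both sides of (c) equal $1/64$.

Since the conditions do not mention $\pi$, there is an immediate consequence.

**Corollary 1**

Suppose that $\mu=0$. If an unrelated set screens-off $x$ from $y$ at one locus other than the balanced two-allele locus, it does so at every locus with $\mu=0$.

## 5 Examples Concerning Composite and Component Causes

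In Table 1, with $\mu=0$, the pair $\{W,W'\}$ screens-off $x$ from $y$. Adding the omitted ancestor $T$ destroys screening-off, since it removes the covariance (2) and leaves those in (1). Adding $P,Q,P',Q'$ as well restores screening-off, by *d*-separation. Sober and Steel show with an invented game that screening-off can come and go as causes are added. Here it does so within Mendelian genetics, at all allele frequencies.

Giving $W$ and $W'$ more children turns the choice of whom to type into an arithmetical problem.

**Theorem 5**

Let $d_0,\dots,d_n$ and $q$ be positive integers. One can construct, in time polynomial in their binary length, a pedigree in which two individuals have common ancestors $W,W',T_0,\dots,T_n$ with the following property. At every locus with $\mu=0$, and for every $J\subseteq\{0,\dots,n\}$, the set $\{W,W'\}\cup\{T_j:j\in J\}$ screens-off the two individuals if and only if $\sum_{j\notin J}d_j=q$.

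**Corollary 2**

Fix a locus with at least three alleles and $\mu=0$. Given a pedigree, two individuals, and a list of some of their common ancestors, it is NP-hard to decide whether some subset of the list screens them off.

The corresponding problem for *d*-separation can be solved in polynomial time (Tian *et al.* [1998]).

## 6 Robustness and Faithfulness

Faithfulness licenses an inference from screening-off to completeness. Sober and Steel advise against assuming it. Theorems 1 and 2 show that in a large part of single-locus genetics it need not be assumed. Under their hypotheses, with three or more alleles, the relevant instances follow from the mechanism of inheritance, and there is no exceptional set of frequencies to discount.

Theorem 3a shows why such a derivation is needed. Exact cancellation is often thought to require either a coincidence among parameter values or a process that tunes them, such as the evolved regulation discussed by Andersen ([2013]). In Table 1 it arises from a finite pattern of matings. Every allele frequency can be varied without disturbing it. It does depend on the model's assumptions of fair meiosis, Hardy–Weinberg founders, and no mutation, but none of these was introduced to produce a cancellation. With three or more alleles, any positive mutation rate restores dependence, by Theorem 1. By continuity, however, that dependence tends to zero with the rate.

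Two questions remain open. I do not know whether Theorem 2(i) holds when members of $S$ may descend from one another; Theorem 1 treats such sets only when they are incomplete. Nor do I know whether a frequency other than $1/2$ is ever exceptional in Theorem 2(ii).

## Appendix: Proofs of Theorems 1, 2, 4, and 5 and Corollary 2

The proofs use the standard separation of descent from allelic state (see Thompson [2000]). The *history* records which genes mutated, which parental gene each other non-founder gene copied, and which genes were chosen as $x$ and $y$. Tracing a gene backwards leads to its *origin*, which is a founder gene or a mutated gene. Given the history, the alleles at the origins are independent draws from $\pi$.

When there are at least three alleles, let $\tilde\pi$ be $\pi$ conditioned on the allele being non-zero. Put $\chi(0)=0$ and $\chi(c)=-1$ for $c\ge2$, and choose $\chi(1)>0$ so that $\chi$ is centred. Then $\chi$ also has mean zero under $\tilde\pi$.

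When there are two alleles, write $z_{uv}=\Pr(s,\ x=u,\ y=v)$. These are polynomials in $p$, and screening-off requires $z_{00}z_{11}=z_{01}z_{10}$. If this equation fails for some $s$ and some $p$, it fails for all but finitely many $p$.

A *tree* is a union of lines from one individual, its root, in which every other member is entered by just one edge. The union of two lines from a common root contains a tree reaching both endpoints: keep the first line, and the part of the second that follows its last meeting with the first.

**Lemma 1**

Take disjoint trees whose roots are founders, or arbitrary individuals if $\mu>0$. There is a history of positive probability in which each root carries an origin, each member of its tree has exactly one gene with that origin, and nobody else has any.

*Proof.* Mark one gene in each root, making it a mutation if the root is not a founder. In every other member of a tree, mark the gene received along the tree. Nobody has two marked genes. Let each marked gene outside a root copy its parent's marked gene, and let each unmarked non-founder gene copy an unmarked one. □

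**Lemma 2**

Suppose that there is an omitted ancestor, and that either it is a founder or $\mu>0$. Then $S$ fails to screen-off $x$ from $y$ if there are at least three alleles, and for all but finitely many $p$ if there are two.

*Proof.* Let $R$ be the event that $x$ and $y$ have the same origin and that no gene of $S$ has that origin. By Lemma 1, $\Pr(R)>0$. Let $s$ assign 00 to every member of $S$. Given $s$ and the history, the origins of the genes of $S$ have allele 0, and the other origins are independent draws from $\pi$. So

$$E[\chi(x)\mid s]=0,\qquad E[\chi(x)\chi(y)\mid s]=\Pr(R\mid s)\,E_\pi[\chi^2]>0.$$

With two alleles, let $p\to0$. Then $z_{00}\to1$, $z_{11}$ has exact order $p$, and $z_{01}z_{10}=O(p^2)$. □

A parent of an omitted ancestor either belongs to $S$ or is itself an omitted ancestor. So if $S$ is incomplete and Lemma 2 does not apply, then $\mu=0$, no omitted ancestor is a founder, and some omitted ancestor has both parents in $S$.

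### Proof of Theorem 1

By the last remark, assume that $\mu=0$, that no founder is omitted, and that $T$ is an omitted ancestor with a parent $W\in S$. By hypothesis, lines to $X$ and to $Y$ are unique. In particular, the parents of $W$, if it has any, are unrelated. Let $g$ be the gene that $T$ receives from $W$, and let $I_x,I_y$ indicate whether $x,y$ trace back through $g$.

For $i=1,2$, choose a line $\ell_i$ from a founder to the $i$-th parent of $W$ that contains as few members of $S$ as possible. If $W$ is a founder, let both be empty. Let $Z$ be the event that:

- $W$ has two non-zero genes;
- each member of $S$ that lies on $\ell_1$ or $\ell_2$, or is a child of $W$, has exactly one;
- the other members of $S$ have none.

First, $\Pr(Z,\ I_x=I_y=1)>0$. To see this, mark one gene in the founder of each $\ell_i$ and the genes received along $\ell_i$. Also mark both genes of $W$, all genes transmitted by $W$, and the genes received along a tree from $T$ to $X$ and $Y$ that avoids $S$. By uniqueness of lines, that tree contains no child of $W$ except $T$. So only $W$ has two marked genes, and it transmits no unmarked gene. Choose a history as in Lemma 1, with $x$ and $y$ marked, and give non-zero alleles to just the marked origins.

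Next, on $Z$, the non-zero genes of the members of $S$ on $\ell_i$ have the same origin, $f_i$, as the $i$-th gene of $W$. For trace any of these genes backwards, and suppose that another member of $S$ lies above it on $\ell_i$. By the minimality of $\ell_i$, the lineage meets $S$ again. The first member it meets has a non-zero gene and is an ancestor of the $i$-th parent of $W$, so it lies on $\ell_i$. By uniqueness of lines it is the next member of $S$ on $\ell_i$, which proves the claim. Thus every non-zero gene of $S$ has origin $f_1$ or $f_2$, and $f_1\ne f_2$.

Let $\mathcal G$ record which founder genes are zero, together with the whole history except the coins for the genes transmitted by $W$. It determines $Z$, $f_1$, $f_2$, $I_x$, and $I_y$. For $c\in\{1,2\}$, let $s_c$ assign

- $\{1,c\}$ to $W$;
- $\{0,1\}$ to the members of $S$ that lie on $\ell_1$ or are children of $W$;
- $\{0,c\}$ to the members of $S$ on $\ell_2$;
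- 00 to the other members of $S$.

On $Z$, whether $s_c$ occurs depends only on the alleles of $f_1,f_2$ and on the coins for $W$'s children in $S$. Its probability given $\mathcal G$ is therefore a positive constant. So $\mathcal G$ has the same distribution given $s_c$ as given $Z$. Given $\mathcal G$ and $s_c$, the allele of $g$ is a fair choice between 1 and $c$.

If $I_x=0$, the origin of $x$ is neither $f_1$ nor $f_2$, by uniqueness of lines. Its allele is then 0 or an independent draw from $\tilde\pi$. The same holds for $y$. If $I_x=I_y=0$, the two genes cannot share a non-zero origin, since their lineages would avoid $S$ and lead to an omitted founder. Consequently

$$\operatorname{Cov}(\chi(x),\chi(y)\mid s_c)=\left(\frac{\chi(1)+\chi(c)}2\right)^{2}\operatorname{Cov}(I_x,I_y\mid Z)+\left(\frac{\chi(1)-\chi(c)}2\right)^{2}E[I_xI_y\mid Z].$$

If this vanishes for $c=1$, then $\operatorname{Cov}(I_x,I_y\mid Z)=0$, and it is strictly positive for $c=2$. □

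The next lemma is a conditional form of the familiar decomposition into Mendelian sampling terms (Henderson [1976]).

**Lemma 3**

Suppose that no member of $S$ is an ancestor of another. Let $\mathcal A$ consist of all ancestors of members of $S$, including $S$. For a gene $g$ received from a parent $P$, put $\epsilon_g^\phi=\phi(g)-\rho\bar\phi_P$; for a founder gene, put $\epsilon^\phi_g=\phi(g)$. Then, for centred $\phi,\psi$,

$$\operatorname{Cov}(\phi(x),\psi(y)\mid s)=\operatorname{Cov}(L_X^\phi,L_Y^\psi\mid s)+\frac14\sum_{T\notin\mathcal A}\xi(T)\eta(T)\sum_{g\text{ in }T}E[\epsilon_g^\phi\epsilon_g^\psi\mid s]. \tag{A.1}$$

Here $L_X^\phi=\sum_{V\in\mathcal A\setminus S}c_V\bar\phi_V$, where $c_V$ is the sum of $(\rho/2)^{\text{length}}$ over the lines from $V$ to $X$ that meet $\mathcal A$ only at $V$. The definition of $L_Y^\psi$ is analogous.

*Proof.* If $T\notin\mathcal A$ has parents $P,P'$, then

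$$\bar\phi_T=\tfrac\rho2(\bar\phi_P+\bar\phi_{P'})+\tfrac12\sum_{g\text{ in }T}\epsilon_g^\phi .$$

For a founder the first term is absent. Repeated substitution expresses $\bar\phi_X$ as

$$L_X^\phi+\tfrac12\sum_{T\notin\mathcal A}\xi(T)\sum_{g\text{ in }T}\epsilon_g^\phi$$

plus a function of $s$. Generate the genes of $\mathcal A$ first and then the others, parents before children. Each $\epsilon_g$ in the sum has mean zero given everything generated earlier. So, given $s$, it is uncorrelated with the $L$ terms and with the terms for other genes. □

Under the hypothesis of Lemma 3, nobody in $\mathcal A\setminus S$ has an ancestor in $S$. Hence every gene occurring in $L_X$ has its origin in an individual with a line to $X$ that avoids $S$. Note also that if $\mu=0$ and $g$ is received from $P$, then $\epsilon_g^\phi\epsilon_g^\psi=\hat\phi_P\hat\psi_P$.

### Proof of Theorem 2

Suppose that $S$ does not *d*-separate $X$ from $Y$. It suffices to show that it fails to screen-off $x$ from $y$, apart from finitely many $p$ in part (ii).

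*Case 1: $S$ is incomplete.* By Lemma 2, assume that $\mu=0$, that no founder is omitted, and that an omitted ancestor $T$ has a parent $W\in S$. Then $T\notin\mathcal A$. By symmetry, assume that $X$ has no repeated ancestor. Then no ancestor of $W$ has a line to $X$ that avoids $S$.

Let $s$ assign 01 to $W$ and 00 to the rest of $S$. This has positive probability by Lemma 1. A gene occurring in $L_X$ shares its origin neither with a gene of $W$ nor with a gene occurring in $L_Y$. Given $s$ and the history, its allele is therefore either forced to be 0 or drawn from $\pi$ independently of $L_Y$.

With $\phi=\psi=\chi$, the first term of (A.1) is thus zero. The second is at least $\xi(T)\eta(T)\chi(1)^2/16>0$. With two alleles, take $\phi(c)=\psi(c)=c-p$. The first term is $O(p)$ and the second is at least $\xi(T)\eta(T)/16$, so the covariance is positive for small $p$.

*Case 2: $S$ is complete.* The second term of (A.1) vanishes. Wherever a member of $S$ is a parent, replace it in that role by a new founder, one for each child. This creates no omitted ancestor, and it changes neither $\mathcal A$ nor $L_X,L_Y$. So it preserves all the covariances. It also preserves open paths, since neither these nor the lines from their colliders to $S$ use an edge leaving $S$. We may therefore assume that the members of $S$ are childless and that $X$ and $Y$ are unrelated.

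Cut an open path at its colliders. The two ends of each piece are related. Replacing each collider by a member of $S$ descended from it gives a sequence

$$X=K_0,\ K_1,\ \dots,\ K_m,\ K_{m+1}=Y$$

with $K_1,\dots,K_m\in S$, in which consecutive terms are related. Take a shortest sequence with these properties. Then $m\ge1$, and non-consecutive terms are unrelated. For $1\le i\le m+1$, let $F_i$ be a founder ancestral to $K_{i-1}$ and $K_i$. It is ancestral to no other term, so:

(∗) A line from $F_i$ can meet a line ending at $K_l$ only if $l\in\{i-1,i\}$.

*Part (i).* Let $Z$ be the event that each of $K_1,\dots,K_m$ has exactly one non-zero gene and that the other members of $S$ have none. Call these genes $k_1,\dots,k_m$, and put $k_0=x$ and $k_{m+1}=y$. Let $B_j$ be the event that $k_{j-1}$ and $k_j$ have the same origin.

For each $j\in\{1,\dots,m+1\}$, there is positive probability that $Z$ and $B_j$ hold and that $k_{j+1},\dots,k_m$ have distinct origins. To see this, take

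- a tree from $F_j$ to $K_{j-1}$ and $K_j$;
- a line from $F_{i+1}$ to $K_i$ for each $i$ with $j<i\le m$;
- a line from $F_i$ to $K_i$ for each $i$ with $1\le i<j-1$.

By (∗), a line of the second kind meets no line ending at a smaller index, and a line of the third kind meets none ending at a larger index. So these trees are disjoint. Apply Lemma 1, giving non-zero alleles to just the marked origins, and choosing the marked gene as $x$ if $j=1$ or as $y$ if $j=m+1$.

For the rest of part (i), condition on $Z$. We have just shown that

$$\Pr(B_j,\ r)>0 \tag{A.2}$$

for every assignment $r$ of non-zero alleles to $k_{j+1},\dots,k_m$. Given the history and the list of origins with allele 0, the remaining origins are independent draws from $\tilde\pi$. Non-consecutive $k_i$ never share an origin.

Suppose that $S$ screens-off $x$ from $y$. I claim that, for $j=0,\dots,m$,

$(H_j)$ $\quad y$ is independent of $k_j$ given $k_{j+1},\dots,k_m$.

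The supposition gives $H_0$. Assume $H_{j-1}$, where $1\le j\le m$. Fix $r$ as above, a non-zero allele $c$, and any allele $e$.

If $B_j$ fails, $k_{j-1}$ shares its origin with none of $k_j,\dots,k_m,y$. Its allele is then 0 or a draw from $\tilde\pi$ independent of theirs, and in either case $\chi(k_{j-1})$ has mean zero. If $B_j$ holds, the common origin of $k_{j-1}$ and $k_j$ is non-zero and is shared by none of $k_{j+1},\dots,k_m,y$. Therefore

$$E\big[\chi(k_{j-1})\,\mathbf 1\{k_j=c,\ r,\ y=e\}\big]=\tilde\pi(c)\chi(c)\Pr(B_j,\ r,\ y=e). \tag{A.3}$$

By $H_{j-1}$, the left side equals its own sum over $e$ multiplied by $\Pr(y=e\mid k_j=c,\ r)$. By (A.3), that sum is $\tilde\pi(c)\chi(c)\Pr(B_j,r)$, which is non-zero by (A.2). Dividing gives

$$\Pr(y=e\mid k_j=c,\ r)=\Pr(y=e\mid B_j,\ r).$$

The right side does not involve $c$, so $H_j$ holds.

Now $H_m$ says that $y$ and $k_m$ are independent. But $E[\chi(k_m)]=0$, whereas

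$$E[\chi(k_m)\chi(y)]=\Pr(B_{m+1})\,E_{\tilde\pi}[\chi^2]>0.$$

This contradiction proves (i).

*Part (ii).* Let $s$ assign 01 to $K_1,\dots,K_m$ and 00 to the rest of $S$. The event defining $z_{uv}$ requires allele 1 in each of the $m+u+v$ individuals $K_{1-u},\dots,K_{m+v}$. One origin can supply at most two of them, so

$$z_{uv}=O\big(p^{\lceil (m+u+v)/2\rceil}\big)\quad\text{as }p\to0.$$

If $m+u+v$ is even, group these individuals into consecutive pairs. Trees to the pairs from the corresponding $F_i$ are disjoint by (∗), so Lemma 1 shows that the stated order is exact. Thus one of $z_{00}z_{11}$ and $z_{01}z_{10}$ has exact order $p^{m+1}$, and the other is $O(p^{m+2})$. They are different polynomials. □

### Proof of Theorem 4

Distinct genes of $S$ never share an origin, so their alleles are independent of the history. Let $R$ be as in Lemma 2, and now let $I_x,I_y$ indicate whether $x,y$ share an origin with some gene of $S$. If $s$ assigns $cc$ to every member of $S$, then

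$$\operatorname{Cov}(\phi(x),\phi(y)\mid s)=\Pr(R)\,E_\pi[\phi^2]+\phi(c)^2\operatorname{Cov}(I_x,I_y).$$

Except at the balanced locus, some centred $\phi$ has a non-constant square. Screening-off then forces $\Pr(R)=0$, so by Lemma 1 no founder is omitted. Condition (a) also implies that no founder is omitted. We may therefore assume this in both directions.

Every line traced upwards from an omitted ancestor then meets $S$, so no omitted ancestor is in $\mathcal A$. Also, a gene in $L_X$ never shares its origin with a gene in $L_Y$.

The ancestries of the different genes of $S$ are disjoint, and their histories are independent. Let $\mathbf w$ list the alleles of these genes. Given $\mathbf w$ and the history, any origin not shared with $S$ is an independent draw from $\pi$. Hence

$$E[L_X^\phi\mid\mathbf w]=\sum_w a(w)\phi(w),\qquad E[L_Y^\psi\mid\mathbf w]=\sum_w b(w)\psi(w),$$

$$E[L_X^\phi L_Y^\psi\mid\mathbf w]=\sum_{w\ne w'}a(w)b(w')\phi(w)\psi(w'),$$

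where the sums run over genes of $S$. Given $s$, the orders of the alleles within the members of $S$ are independent and uniform. Put

$$\alpha_W=a(w_1)b(w_1)+a(w_2)b(w_2),\qquad \beta_W=a(w_1)b(w_2)+a(w_2)b(w_1).$$

Averaging over the orders turns (A.1) into

$$\begin{aligned}\operatorname{Cov}(\phi(x),\psi(y)\mid s)={}&-\sum_{W\in S}\big(\alpha_W\bar\phi_W\bar\psi_W+\beta_W\hat\phi_W\hat\psi_W\big)\\&+\frac14\sum_T\xi(T)\eta(T)\sum_{P\text{ a parent of }T}E[\hat\phi_P\hat\psi_P\mid s].\end{aligned} \tag{A.4}$$

Suppose that $S$ screens-off $x$ from $y$, and let $\phi=\psi$ be the indicator of allele 1 minus $\pi(1)$. If every member of $S$ is 11, so is every parent of an omitted ancestor. Then (A.4) reduces to $-\phi(1)^2\sum_W\alpha_W$, which gives (b).

If (a) fails, follow parents outside $S$ upwards from an omitted ancestor that violates it. This leads to some $P\notin S$ that is a parent of an omitted ancestor and has both its own parents in $S$. Assign 11 to one of these two and 00 to every other member of $S$. The first sum in (A.4) vanishes. The second is positive, since $P$ must be 01. This contradiction gives (a).

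Under (a) and (b), at any locus with $\mu=0$, the right side of (A.4) equals

$$\sum_{W\in S}\Big(\frac14\sum_{T\text{ a child of }W}\xi(T)\eta(T)-\beta_W\Big)\hat\phi_W\hat\psi_W .$$

This vanishes identically if (c) holds. Making one member of $S$ heterozygous at a time proves the converse. Finally, the example in Theorem 3b screens-off at the balanced locus and violates (a). □

### Proof of Theorem 5

Take $P,Q,P',Q',W,W'$ as in Table 1, and let $T_0,\dots,T_n$ be children of $W$ and $W'$. Let $D$ be the least power of two exceeding $2q+\sum_j d_j$. Give weight $q/D$ to each of $P$ and $P'$, and weight $d_j/D$ to $T_j$.

Build a binary tree of new ancestors above $X$. For each term $2^{-t}$ in the binary expansion of the weight of an individual $V$, reserve a leaf at depth $t$, and make it a child of $V$ and a new founder. Let the remaining leaves be new founders. The weights sum to less than one, so the reserved leaves can be placed successively in order of increasing depth. Only the paths to these leaves need be expanded, so the tree has polynomial size. Build a separate tree above $Y$ in the same way, with weight $1/D$ for each of $Q,Q',T_0,\dots,T_n$.

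Each of $x$ and $y$ is now a random gene of a listed individual with probability half that individual's weight, and otherwise comes from a new founder. Given the genotypes of $W$ and $W'$, the $T_j$ are independent of each other and of $P,Q,P',Q'$. A typed $T_j$ contributes no covariance. So (1) and (2) give

$$\operatorname{Cov}(\phi(x),\psi(y)\mid s)=\frac1{16D^2}\Big(\sum_{j\notin J}d_j-q\Big)\big(\hat\phi_W\hat\psi_W+\hat\phi_{W'}\hat\psi_{W'}\big).$$

The individuals $X^*$ and $Y^*$ have the required property. □

### Proof of Corollary 2

It is NP-complete to decide whether some subset of given positive integers $d_1,\dots,d_n$ has a given positive sum $t$ (Karp [1972]). Apply Theorem 5 with $d_0=1$ and $q=t+1$, and let the list be $W,W',T_1,\dots,T_n$.

A subset of the list that lacks $W$ leaves the founder $P$ as an omitted ancestor, through $W$ and $T_0$. By Lemma 2 it fails to screen-off. The same holds for a subset that lacks $W'$. A subset containing both screens-off precisely when the $d_j$ of the untyped individuals among $T_1,\dots,T_n$ sum to $t$. □

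## References

Andersen, H. [2013]: 'When to Expect Violations of Causal Faithfulness and Why It Matters', *Philosophy of Science*, **80**, pp. 672–83.

Becker, A., Geiger, D. and Meek, C. [2000]: 'Perfect Tree-Like Markovian Distributions', *Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence*, arXiv:1301.3834.

Boeken, P., Forré, P. and Mooij, J. M. [2024]: 'Are Bayesian Networks Typically Faithful?', arXiv:2410.16004, revised 2026.

Henderson, C. R. [1976]: 'A Simple Method for Computing the Inverse of a Numerator Relationship Matrix Used in Prediction of Breeding Values', *Biometrics*, **32**, pp. 69–83.

Karp, R. M. [1972]: 'Reducibility among Combinatorial Problems', in R. E. Miller and J. W. Thatcher (eds), *Complexity of Computer Computations*, New York: Plenum, pp. 85–103.

Lauritzen, S. L. and Sheehan, N. A. [2003]: 'Graphical Models for Genetic Analyses', *Statistical Science*, **18**, pp. 489–514.

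Meek, C. [1995]: 'Strong Completeness and Faithfulness in Bayesian Networks', *Proceedings of the Eleventh Conference on Uncertainty in Artificial Intelligence*, arXiv:1302.4973.

Pearl, J. [2009]: *Causality: Models, Reasoning, and Inference*, second edition, New York: Cambridge University Press.

Sober, E. and Steel, M. [2013]: 'Screening-Off and Causal Incompleteness: A No-Go Theorem', *British Journal for the Philosophy of Science*, **64**, pp. 513–50.

Thompson, E. A. [2000]: *Statistical Inference from Genetic Data on Pedigrees*, Beachwood, OH: Institute of Mathematical Statistics.

Tian, J., Paz, A. and Pearl, J. [1998]: 'Finding Minimal D-Separators', Technical Report R-254, University of California, Los Angeles.

Wright, S. [1922]: 'Coefficients of Inbreeding and Relationship', *American Naturalist*, **56**, pp. 330–8.
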